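\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,bm}
\newsiamremark{remark}{Remark}
\newcommand\bu{\bm{u}}
\newcommand\bv{\bm{v}}
\newcommand\bw{\bm{w}}
\newcommand\bV{\bm{V}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\headers{Limits of robust solvers for grad-div stabilized FEM}{}
\title{Limits of robust solvers for grad-div stabilized low-order finite element discretizations of the planar Stokes and Oseen problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks whether grad-div stabilized finite element systems with constant coefficients can be solved efficiently for every ratio $\kappa=\gamma/\nu$ of the stabilization parameter to the viscosity. The domain is a rectangle. For $Q_k$ elements on a uniform dyadic grid, we give a preconditioner of linear cost for the symmetric part of the velocity block, with bounds independent of $\kappa$ and the mesh size $h$. The main result shows that for $P_1$, $Q_1$ and $Q_2$ velocities, shape regularity of the mesh is not enough for a robust scalable solver. An arbitrarily small relative displacement of the vertices of a periodic mesh encodes any dense linear system of order about $h^{-1}$, and for large $\kappa$ one inexact velocity solve reveals its solution. Consequently, a finite exact-arithmetic algorithm that works for all $\kappa$ must pass at least $ch^{-2}$ numbers across a line carrying $O(h^{-1})$ unknowns. A weaker bound holds in finite precision when $\kappa$ is a fixed, large power of $h^{-1}$. The lower bounds cover the Stokes problem and the Oseen problem with $\gamma=\nu^{-1}$, for any pressure space.
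\end{abstract}

\section{Introduction}

A good solver for the discrete Oseen problem should have a cost proportional to the number of unknowns, and it should not slow down as the viscosity $\nu$ decreases. The augmented Lagrangian (AL) approach \cite{BO06} and the closely related grad-div stabilization \cite{HR13} pursue this goal by penalizing the divergence with a parameter $\gamma$. The pressure Schur complement then becomes easy to approximate, and the difficulty moves to the velocity block. With grad-div stabilization, the symmetric part of this block is the matrix of the form
\begin{equation}\label{eq:form}
\nu(\nabla\bu,\nabla\bv)+\gamma(\Div\bu,\Div\bv),
\end{equation}
which is nearly singular when $\kappa=\gamma/\nu$ is large. The same matrix arises in nearly incompressible elasticity.

Multigrid methods that are robust in $\kappa$ go back to Sch\"oberl \cite{Sch99}, and they underlie the AL solvers in \cite{BO06,FMW19,FMSW21}. Their analysis uses an inf-sup stable pair and a local decomposition of the kernel of the penalty; see also \cite{LWXZ07}. For a fixed additive subspace correction method, a decomposition of the kernel is necessary as well \cite{Bha26}. This explains why a given smoother fails. It does not say whether better subspaces, or a different algorithm, could succeed.

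For equal-order elements, an algebraic augmentation was studied in \cite{BOW11}. He and Olshanskii \cite{HO24} used the grad-div term instead. They proved a mesh-independent GMRES bound, which is also independent of $\nu$ when $\gamma$ is proportional to $\nu^{-1}$. Their analysis, and their experiments with $Q_1$ and $Q_2$ elements, use exact velocity solves. They left the approximation of the velocity block open and suggested an LU factorization or its block triangular part.

Here we study this question in two dimensions and find that the answer depends on the mesh. On a uniform grid, the diagonal blocks of \eqref{eq:form} and one stream function correction form a robust preconditioner. Now move the vertices of this grid horizontally by at most $\sigma h$, where $\sigma>0$ is fixed and as small as we like. For a suitable pattern of displacements, the divergence-free $Q_2$ fields correspond exactly to the null vectors of a matrix whose entries are the displacements themselves. A robust solver must therefore solve general dense linear systems. Similar constructions work for $P_1$ and $Q_1$ elements. The pressure space plays no role, so the grad-div stabilized $Q_2$--$Q_1$ Taylor--Hood pair is covered too.

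Two lines of earlier work are close to this result. The first concerns $C^1$ splines, which are the stream functions of divergence-free fields on triangulations. The Morgan--Scott example shows that their dimension can depend on the position of the vertices; see \cite{LS07}, and \cite{Potu26} for a recent cubic example. The second is the hardness theory of Kyng and Zhang \cite{KZ17}, who reduced general linear systems to structured ones such as planar trusses. We borrow their idea of such a reduction. In our setting, however, the coefficients are constant and the mesh is nearly periodic.

A reduction alone gives only a conditional lower bound. To obtain unconditional ones, we count the data exchanged by two processors that each hold half of the mesh. Lower bounds for real-valued messages were initiated by Abelson \cite{Abe80}. Quadratic bounds for linear systems are known for exact solutions under restricted algebraic protocols \cite{LT93}, for exact solutions in the bit model \cite{VWW20}, and for one-way communication \cite{DKS19}. An iterative solver is inexact and interactive, so we prove the bounds that we need.

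The main contributions are as follows. (i) For $Q_k$ elements on a uniform dyadic grid of a rectangle, we construct a preconditioner for \eqref{eq:form} of linear cost that is robust in $h$ and $\kappa$. (ii) For $P_1$, $Q_1$ and $Q_2$ elements, we reduce dense systems of order about $h^{-1}$ to one inexact velocity solve. (iii) For the same elements, we show that a method communicating $O(h^{-1})$ numbers in its setup and in each iteration needs at least $ch^{-1}$ iterations to halve the error for all $\kappa$. This holds in a general model of exact arithmetic, and it is sharp. (iv) In finite precision, with $\kappa=h^{-48}$ and few messages per iteration, we obtain the lower bound $h^{-1/4}$ up to logarithms.

Results (ii)--(iv) hold for \eqref{eq:form} and for the Stokes system. With a polynomially small tolerance, they also hold for the Oseen system with $\gamma=\nu^{-1}$. They are worst-case statements for very large $\kappa$. They do not predict the behavior at moderate $\kappa$, or at fixed $\gamma$ with a nonzero wind.

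Section~\ref{sec:fem} fixes the discretization. Section~\ref{sec:uniform} treats uniform grids. In section~\ref{sec:perturbed} we construct the perturbed meshes, and in section~\ref{sec:lower} we derive the lower bounds. Section~\ref{sec:con} lists what remains open.

\section{Finite element formulation}\label{sec:fem}

Let $\Omega=(0,1)\times(0,2)$ and let $\bm a$ be a smooth divergence-free field. We consider
\[
-\nu\Delta\bu+(\bm a\cdot\nabla)\bu+\nabla p=\bm f,\quad \Div\bu=0\quad\text{in }\Omega,\qquad \bu=\bm 0\quad\text{on }\partial\Omega .
\]
The $L^2(\Omega)$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|\cdot|$ is the maximum norm of a vector. Put $a(\bu,\bv)=\nu(\nabla\bu,\nabla\bv)+(\bm a\cdot\nabla\bu,\bv)$.

Let $h=1/n$, where $n\ge8$ is even. We use three periodic meshes and their perturbations. The \emph{uniform grid} consists of $n\times2n$ squares. The \emph{criss-cross mesh} is obtained by joining the center of each square to its corners. The \emph{split criss-cross mesh} is obtained by joining the centroid of each of these triangles to its edge midpoints, which gives three quadrilaterals per triangle.

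The space $\bV_h\subset H^1_0(\Omega)^2$ consists of continuous $P_1$ fields on triangles, or of continuous $Q_k$ fields on quadrilaterals with the usual bilinear element maps. Its dimension $N$ is of order $h^{-2}$. Let $Q_h\subset L^2_0(\Omega)$ be any finite-dimensional space, and let $s$ be any symmetric positive semidefinite form on it. As in \cite{HO24}, we seek $\{\bu_h,p_h\}\in\bV_h\times Q_h$ with
\begin{equation}\label{eq:fem}
\begin{aligned}
a(\bu_h,\bv)+\gamma(\Div\bu_h,\Div\bv)-(p_h,\Div\bv)&=\langle\bm f,\bv\rangle&&\forall\bv\in\bV_h,\\
(\Div\bu_h,q)+\tfrac1{\nu+\gamma}s(p_h,q)&=0&&\forall q\in Q_h .
\end{aligned}
\end{equation}
Null vectors of this system and of its transpose have zero velocity part. Hence $\bu_h$ exists and is unique. The choice $Q_h=\{0\}$ gives the problem for the velocity block alone.

Let $\|\bv\|_\ast^2=\nu\|\nabla\bv\|^2+\gamma\|\Div\bv\|^2$. We call $\tilde\bu\in\bV_h$ a \emph{$\tau$-solution} if
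\[
\|\bu_h-\tilde\bu\|_\ast\le\tau\|\bu_h\|_\ast .
\]
The lower bounds concern two regimes, both parameterized by $\kappa=\gamma/\nu\ge1$:
\begin{itemize}
\item[(S)] $\bm a=0$, and $\gamma>0$ is fixed;
\item[(O)] $\bm a$ is fixed, $\|\bm a\|_{L^\infty}\le1$, and $\gamma=\nu^{-1}$.
\end{itemize}

Fix $\sigma\in(0,\frac14]$. The constants in $\lesssim$, $\gtrsim$, $\simeq$ and $O(\cdot)$ may depend on $\sigma$ and on the degree $k$, but on nothing else.

\section{Algebraic problem and velocity preconditioner on uniform grids}\label{sec:uniform}

In this section we use $Q_k$ elements, $k\ge1$, on the uniform grid. Let $A_s$ be the matrix of \eqref{eq:form}. Its diagonal blocks $B_1$ and $B_2$ are the matrices of the scalar forms
\[
b_1(w)=\nu\|\nabla w\|^2+\gamma\|w_x\|^2,\qquad b_2(w)=\nu\|\nabla w\|^2+\gamma\|w_y\|^2 .
\]

On either coordinate interval, let $V\subset H^1_0$ be the continuous splines of degree $k$, and let $\Psi\subset H^2_0$ be the $C^1$ splines of degree $\max\{k,2\}$. Write $V'$ and $\Psi'$ for the spaces of their derivatives. For $\psi\in\Psi\otimes\Psi$, let $R\psi\in\bV_h$ be the nodal interpolant of $\curl\psi=(\psi_y,-\psi_x)$. If $k\ge2$, then $R\psi=\curl\psi$. Let $B_0$ be the matrix of
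\[
b_0(\psi)=\begin{cases}\nu\|\nabla^2\psi\|^2,&k\ge2,\\ \nu\|\nabla^2\psi\|^2+\gamma h^2\|\nabla\psi_{xy}\|^2,&k=1.\end{cases}
\]
We define the preconditioner by
\begin{equation}\label{eq:prec}
\widehat A^{-1}=\begin{pmatrix}B_1^{-1}&0\\0&B_2^{-1}\end{pmatrix}+RB_0^{-1}R^T .
\end{equation}
Corrections through a potential are familiar from \cite{HX07}; see \cite{FZ26} for a recent use in cell-centered elasticity. Tensor product spline stream functions appear in \cite{BFS11}.

\begin{theorem}\label{thm:uniform}
On the uniform grid, $\langle\widehat Av,v\rangle\simeq\langle A_sv,v\rangle$ for all $v$, uniformly in $h$, $\nu>0$ and $\gamma\ge0$. If $n$ is a power of two, then an operator spectrally equivalent to $\widehat A^{-1}$ can be set up and applied in $O(N)$ operations.
\end{theorem}

\begin{proof}
By the standard identity for additive preconditioners, $\langle\widehat Av,v\rangle$ is the minimum of $b_0(\psi)+b_1(w_1)+b_2(w_2)$ over all splittings $\bv=\bw+R\psi$. We have $\|\bw\|_\ast^2\le2b_1(w_1)+2b_2(w_2)$ and $\|\nabla R\psi\|\lesssim\|\nabla^2\psi\|$. For $k\ge2$, the field $R\psi$ is divergence-free. For $k=1$, let $\Pi_x$ and $\Pi_y$ denote cell averaging in one variable. Then
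\begin{equation}\label{eq:k1}
\partial_x(R\psi)_1=\Pi_x\psi_{xy},\qquad \partial_y(R\psi)_2=-\Pi_y\psi_{xy},
\end{equation}
and so $\|\Div R\psi\|\lesssim h\|\nabla\psi_{xy}\|$. This proves $A_s\lesssim\widehat A$.

For the converse we need a one-dimensional estimate. If $f\in L^2$ has zero mean, then
\begin{equation}\label{eq:angle}
\dist(f,\Psi')\lesssim\dist(f,V)+\dist(f,V').
\end{equation}
Indeed, $\Psi'$ consists of the continuous splines of degree $\max\{k-1,1\}$ with zero end values and zero mean. Let $f_1\in V$ and $f_2\in V'$ be the best approximations of $f$. The jumps and end values of $f_2$ are those of $f_2-f_1$. For $k\ge2$ we remove them from $f_2$ by a piecewise linear correction, whose norm is $O(\|f_1-f_2\|)$ by an inverse inequality. For $k=1$ we take $f_1$ instead. In both cases we then subtract a multiple of the hat function spanning the whole interval to restore the zero mean. This gives \eqref{eq:angle}.

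Let $\pi$ be the $L^2$ projection onto $\Psi$. Spline approximation and inverse estimates show that it is uniformly bounded in $H^1_0$ and in $H^2_0$. Hence $P(f')=(\pi f)'$, $f\in H^1_0$, defines a uniformly bounded projection $P$ of the zero-mean functions onto $\Psi'$.

Take $\bv\in\bV_h$ and put $\epsilon=\|\Div\bv\|$. Subtracting from $\bv$ a field in $H^1_0(\Omega)^2$ with the same divergence and with norm $O(\epsilon)$ leaves $\curl\varphi$ for some $\varphi\in H^2_0(\Omega)$; see \cite[Chapter I]{GR86}. Thus
\[
\|\nabla^2\varphi\|\lesssim\|\nabla\bv\|,\qquad \|\varphi_{xy}-\partial_xv_1\|+\|\varphi_{xy}+\partial_yv_2\|\lesssim\epsilon .
\]
As functions of $x$, we have $\partial_xv_1\in V'$ and $\partial_yv_2\in V$, while $\varphi_{xy}$ has zero mean. So \eqref{eq:angle} gives $\|(I-P_x)\varphi_{xy}\|\lesssim\epsilon$, and the same holds for $P_y$.

Set $\psi=\pi_x\pi_y\varphi$ and $\bw=\bv-R\psi$. Then $\|\nabla^2\psi\|+\|\nabla\bw\|\lesssim\|\nabla\bv\|$ and $\psi_{xy}=P_xP_y\varphi_{xy}$, so that
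\begin{equation}\label{eq:psixy}
\|\psi_{xy}-\partial_xv_1\|+\|\psi_{xy}+\partial_yv_2\|\lesssim\epsilon .
\end{equation}
For $k\ge2$ this says that $\|\partial_xw_1\|+\|\partial_yw_2\|\lesssim\epsilon$. For $k=1$ the same bound follows from \eqref{eq:k1}, because $\Pi_x\partial_xv_1=\partial_xv_1$ and $\Pi_y\partial_yv_2=\partial_yv_2$. In that case a cellwise inverse inequality in \eqref{eq:psixy} also gives $h\|\nabla\psi_{xy}\|\lesssim\epsilon$. Hence $\widehat A\lesssim A_s$.

For the cost we use the tensor product splittings of \cite{GO95}. Let $E_l$ be the differences of the $L^2$ projections onto consecutive dyadic levels of $V$ or $\Psi$. The multilevel norm equivalence \cite{Osw94} states that $\|f^{(r)}\|^2\simeq\sum_l4^{rl}\|E_lf\|^2$, for $r=0,1$ on $V$ and for $r=0,1,2$ on $\Psi$. Each $b_i$ is a nonnegative combination of terms $\|\partial_x^r\partial_y^{r'}f\|^2$ in this range. It is therefore equivalent to $\sum_{l,l'}c_{ll'}\|(E_l\otimes E_{l'})f\|^2$ with explicit weights $c_{ll'}>0$. The inverse operator is $\sum_{l,l'}c_{ll'}^{-1}E_l\otimes E_{l'}$. It is applied by grid transfers and one-dimensional banded mass solves on all semicoarsened grids, whose total size is $O(N)$.
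\end{proof}

\section{Divergence-free fields on perturbed meshes}\label{sec:perturbed}

Let $m=n-4$. For $\bv\in\bV_h$, define $z(\bv)\in\R^{m+1}$ from the vertical velocity on the first interior grid line:
\[
z_i(\bv)=v_2((i+1)h,h)-v_2((i-1)h,h),\qquad 1\le i\le m+1 .
\]

\begin{theorem}\label{thm:universal}
Consider $Q_2$ elements on the uniform grid, $P_1$ elements on the criss-cross mesh, or $Q_1$ elements on the split criss-cross mesh. Let $W\in\R^{m\times(m+1)}$ have entries in $[-1,1]$. The interior vertices can be moved by at most $\sigma h$ so that the resulting mesh $\mathcal T(W)$ has the following properties.
\begin{itemize}
\item[\rm(a)] For each $z\in\ker W$ there is $\bv\in\bV_h$ with $\Div\bv=0$ and $z(\bv)=z$.
\item[\rm(b)] For all $\bv\in\bV_h$,
\begin{equation}\label{eq:stab}
|Wz(\bv)|\lesssim n^5\|\Div\bv\|,\qquad \|\nabla\bv\|\lesssim n^5|z(\bv)|+n^7\|\Div\bv\| .
\end{equation}
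\item[\rm(c)] Each vertex is an affine function of at most two entries of $W$. The mesh in $\{y\le1\}$ depends only on the first $m/2$ rows of $W$, and the mesh in $\{y\ge1\}$ only on the others.
\end{itemize}
In particular, $z$ maps the divergence-free subspace of $\bV_h$ isomorphically onto $\ker W$.
\end{theorem}

The meshes $\mathcal T(W)$ are shape regular and quasi-uniform, uniformly in $W$ and $n$. Property (c) will be evident from the constructions.

In the rest of this section we dilate $\Omega$ to $(0,n)\times(0,2n)$, which changes neither $\|\nabla\bv\|$ nor $\epsilon:=\|\Div\bv\|$. \emph{Line $j$} is the line $y=j$, and \emph{strip $j$} lies between lines $j-1$ and $j$. Norm equivalence on each cell gives $\|\Div\bv\|_{L^\infty}\lesssim\epsilon$ and $\|\nabla\bv\|\lesssim n\|\bv\|_{L^\infty}$. The second bound in \eqref{eq:stab} will thus follow from
\begin{equation}\label{eq:sup}
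\|\bv\|_{L^\infty}\lesssim n^4|z(\bv)|+n^6\epsilon .
\end{equation}
We recover the values $g_i=v_2(i,1)$ from $z(\bv)$ with the next lemma.

\begin{lemma}\label{lem:g}
Let $\iota\in\{1,n-2\}$. For $g=(g_0,\dots,g_n)$ with $g_0=g_n=0$, put $z_i=g_{i+1}-g_{i-1}$, $1\le i\le n-3$. The map $g\mapsto(z,\sum_ig_i,\,g_{n-1}-g_\iota)$ is a bijection onto $\R^{n-1}$, and
\[
|g|\lesssim n|z|+\Big|\sum_ig_i\Big|+|g_{n-1}-g_\iota| .
\]
\end{lemma}

\begin{proof}
For $i\le n-2$ we have $g_i=O(n|z|)$ if $i$ is even, and $g_i=g_1+O(n|z|)$ if $i$ is odd. Hence $\sum_ig_i=\ell g_1+O(n^2|z|+|g_{n-1}-g_\iota|)$ with $\ell\ge n/2-1$. This bounds $g_1$, and then all $g_i$. The map is injective, and the dimensions agree.
\end{proof}

\subsection{Biquadratic elements}
We move the vertex $(i,j)$ to $(i+w_{ij},j)$. On the odd lines $3\le j\le2n-3$, put $w_{ij}=\sigma$ for $0<i<n$. There are $m$ even lines with $4\le j\le2n-4$ and $j\ne n$. On the $l$th of them, put $w_{ij}=\frac\sigma2W_{li}$ for $1\le i\le m+1$. All other $w_{ij}$ are zero. The cells are trapezoids, and the vertical mesh lines zigzag:
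\begin{equation}\label{eq:kink}
|w_{i,j+1}-2w_{ij}+w_{i,j-1}|\ge\sigma,\qquad 0<i<n,\quad 2\le j\le2n-2 .
\end{equation}

Let $x=X(\xi,y)$ be the piecewise bilinear function with $X(i,j)=i+w_{ij}$. Then $\frac34\le X_\xi\le\frac54$, and fields in $\bV_h$ are piecewise biquadratic in $(\xi,y)$. With $\partial_y$ taken at fixed $\xi$, and with $\partial_x=X_\xi^{-1}\partial_\xi$, we have on each cell
\begin{equation}\label{eq:div}
\Div\bv=\partial_xv_1+\partial_yv_2-X_y\partial_xv_2
=X_\xi^{-1}\big[\partial_\xi(v_1-X_yv_2)+\partial_y(X_\xi v_2)\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:universal} for $Q_2$]
Let $\phi(y)$ be the $C^1$ quadratic spline with $\phi(0)=0$ and
\begin{gather*}
\phi'(0)=\phi'(2n)=0,\qquad \phi'(1)=\phi'(2n-1)=2,\\
\phi'(j)=-4(-1)^j\quad(2\le j\le2n-2).
\end{gather*}
Then $\phi(1)=1$, and $\phi(j)=0$ for $j\ne1,2n-1$. Identify a sequence $g$ as in Lemma~\ref{lem:g} with its piecewise linear interpolant $g(\xi)$, and set
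\[
G=\int_0^\xi gX_\xi\,d\xi,\qquad H=\int_0^\xi g'X_y\,d\xi,\qquad \bv^g=(-\phi'G+\phi H,\ \phi g).
\]
On each cell $G$ and $H$ are quadratic in $\xi$. Moreover, $G$ is linear in $y$ and $H$ is constant in $y$. So $\bv^g$ is piecewise biquadratic. It is continuous, because $H$ jumps only across lines $2,\dots,2n-2$, where $\phi=0$.

Integration by parts gives $G_y=gX_y-H$. Therefore
\[
v^g_1-X_yv^g_2=-\partial_y(\phi G),\qquad X_\xi v^g_2=\partial_\xi(\phi G),
\]
and $\Div\bv^g=0$ by \eqref{eq:div}. The field $\bv^g$ vanishes on the boundary, except that $v^g_1=-\partial_y(\phi G)$ on $\xi=n$. There $G$ is piecewise linear, with nodal values
\[
G(n,j)=\sum_{i=1}^n\frac{g_{i-1}+g_i}2(1+w_{ij}-w_{i-1,j})=\sum_ig_i-\frac12\sum_{i=1}^{n-1}w_{ij}(g_{i+1}-g_{i-1}).
\]
On an unperturbed line, a perturbed odd line, and the line carrying row $l$, this equals
\begin{equation}\label{eq:Gn}
\sum_ig_i,\qquad \sum_ig_i-\frac\sigma2(g_{n-1}-g_1),\qquad \sum_ig_i-\frac\sigma4(Wz)_l,
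\end{equation}
respectively. Given $z\in\ker W$, use Lemma~\ref{lem:g} to choose $g$ with $\sum_ig_i=0$ and $g_{n-1}=g_1$. Then $\bv^g\in\bV_h$ and $z(\bv^g)=z$. This proves (a).

For (b), take any $\bv\in\bV_h$ and put $g_i=v_2(i,1)$. We show in four steps that $\bv$ is close to $\bv^g$.

\emph{Step 1.} In a fixed column of cells, let $J(y)=X_\xi$, and let $c(y)$ be the coefficient of $\xi^2$ in $v_2$. Both are continuous, and $c(0)=0$. By \eqref{eq:div}, the coefficient of $\xi^2$ in $J\Div\bv$ is
\[
Jc'-2J'c=J^3(c/J^2)' .
\]
This coefficient is $O(\epsilon)$. Hence $\partial_x^2v_2=2c/J^2=O(n\epsilon)$ in every cell.

\emph{Step 2.} At an interior vertex, take the alternating sum of the four limits of $\Div\bv$, as one does at a singular vertex \cite{SV85}. The limit of $\partial_x\bv$ depends only on whether the cell lies to the left or to the right. The limits of $\partial_yv_2$ and $X_y$ depend only on whether it lies above or below. Up to sign, the sum is therefore the product of jumps $[X_y][\partial_xv_2]$.

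By \eqref{eq:kink}, it follows that $[\partial_xv_2]=O(\epsilon)$ on lines $2,\dots,2n-2$. Together with Step 1, this shows that $\partial_xv_2$ has total variation $O(n^2\epsilon)$ on each of these lines. Since $v_2$ vanishes at both ends,
\begin{equation}\label{eq:lines}
\partial_xv_2=O(n^2\epsilon),\qquad v_2=O(n^3\epsilon)\qquad\text{on lines }2,\dots,2n-2 .
\end{equation}

\emph{Step 3.} Across any interior line, \eqref{eq:div} gives
\[
[\partial_yv_2]=[X_y]\partial_xv_2+O(\epsilon)=O(n^2\epsilon).
\]
Here we used \eqref{eq:lines} and the fact that $[X_y]=0$ on lines $1$ and $2n-1$. On lines $0$ and $2n$ we have $\partial_yv_2=\Div\bv=O(\epsilon)$.

Fix $\xi$ and consider the piecewise quadratic function $e(y)=v_2-\phi g$. Step 1 gives $e(1)=O(n\epsilon)$. With \eqref{eq:lines}, we get $e(j)=O(n^3\epsilon)$ for all $j\ne2n-1$. Let $d_j$ be a one-sided derivative of $e$ at $j$. Then $d_0,d_{2n}=O(\epsilon)$, and
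\[
d_{j-1}+d_j=2\big(e(j)-e(j-1)\big)+O(n^2\epsilon),\qquad 1\le j\le2n .
\]
By induction, $d_j=O(n^4\epsilon)$ for $j\le2n-2$. Adding the last two relations gives the same bound for $d_{2n-1}$. Thus $v_2-v_2^g=O(n^4\epsilon)$ everywhere. By norm equivalence, its first derivatives obey the same bound.

\emph{Step 4.} Applying \eqref{eq:div} to $\bv-\bv^g$ gives $\partial_\xi(v_1-v_1^g)=O(n^4\epsilon)$. Integrating from $\xi=0$, we obtain $\bv-\bv^g=O(n^5\epsilon)$. For $2\le j\le2n-2$ we have $v_1(n,j)=0$ and $|v_1^g(n,j)|=4|G(n,j)|$. So all quantities in \eqref{eq:Gn} are $O(n^5\epsilon)$.

This proves the first bound in \eqref{eq:stab}. By Lemma~\ref{lem:g}, it also gives $|g|\lesssim n|z(\bv)|+n^5\epsilon$. Since $\|\bv^g\|_{L^\infty}\lesssim n|g|$, estimate \eqref{eq:sup} follows.
\end{proof}

\subsection{Linear elements}
We keep the corners of the squares fixed, and move the center of each square by a vector $\zeta$. Put
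\[
\alpha_{ij}=v_1(i,j)-v_1(i-1,j),\qquad \beta_{ij}=v_2(i,j)-v_2(i,j-1).
\]
For the square $[i-1,i]\times[j-1,j]$, define
\begin{align*}
F_{ij}&=\alpha_{i,j-1}+\alpha_{ij}+\beta_{i-1,j}+\beta_{ij},\\
E_{ij}&=\zeta_2(\alpha_{ij}-\alpha_{i,j-1})-\zeta_1(\beta_{ij}-\beta_{i-1,j}).
\end{align*}
Let $I_l,I_r,I_b,I_t$ be the integrals of $\Div\bv$ over its left, right, bottom and top triangles. They are the rates of change of the four areas when the vertices move with velocity $\bv$. Differentiating the areas gives
\[
F_{ij}=2(I_l+I_r+I_b+I_t),\qquad E_{ij}=I_l+I_r-I_b-I_t .
\]
The value of $v_1$ at the inner vertex enters only $I_l$ and $I_r$, with coefficients $\pm\frac12$. The value of $v_2$ enters only $I_b$ and $I_t$, in the same way. Hence corner values with $F_{ij}=E_{ij}=0$ have a divergence-free extension to the square. For any $\bv$, we have $F_{ij},E_{ij}=O(\epsilon)$, and the inner value is bounded by a multiple of $\epsilon$ plus the largest corner value.

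We take $\zeta=0$ in strips $1$, $2n-1$ and $2n$, and $\zeta=(0,\sigma)$ in strip $2$. The remaining strips form $m+2$ consecutive pairs. From bottom to top, we attach to these pairs a zero row, the rows of $W$, and another zero row. For a pair with row $r$, set
\begin{gather*}
w_0=w_{n-2}=0,\qquad w_{n-1}=\tfrac12,\qquad w_i=\frac{r_i}{4n}\quad(1\le i\le n-3),\\
\lambda_i=1+w_i-w_{i-1},\qquad \mu_i=w_i+w_{i-1}.
\end{gather*}
In square $i<n$, take $\zeta=\frac\sigma2(\mu_i,\lambda_i)$ in the lower strip and $\zeta=\frac\sigma2(-\mu_i,\lambda_i)$ in the upper strip. In square $n$, take $\zeta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:universal} for $P_1$]
For any sequence, write $\bar g_i=g_{i-1}+g_i$. In one pair of strips, let $\alpha,\alpha',\alpha''$ belong to the three lines and $\beta,\beta'$ to the two strips, from bottom to top. The sequences $\beta$ and $\beta'$ vanish at $i=0$ and $i=n$.

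In the lower strip, $F=0$ reads $\alpha+\alpha'+\bar\beta=0$. Given this, $E=0$ is equivalent to either of the relations
\begin{align}
-2\lambda_i\alpha_i&=(1+2w_i)\beta_i+(1-2w_{i-1})\beta_{i-1},\qquad 0<i<n,\label{eq:I}\\
-2\lambda_i\alpha'_i&=(1-2w_{i-1})\beta_i+(1+2w_i)\beta_{i-1},\qquad 0<i<n.\label{eq:II}
\end{align}
The upper strip obeys the same relations with $(\alpha'',\beta')$ in place of $(\alpha,\beta)$. Summing \eqref{eq:I} gives
\begin{equation}\label{eq:sumbeta}
\sum_i\beta_i=-\sum_{i<n}\lambda_i\alpha_i .
\end{equation}
For $g$ and $z$ as in Lemma~\ref{lem:g}, summation by parts gives
\begin{equation}\label{eq:row}
\sum_{i<n}\lambda_i\bar g_i=2\sum_ig_i-\frac12(g_{n-1}-g_{n-2})-\frac{r\cdot z}{4n}.
\end{equation}

To prove (a), choose $g$ for the given $z$ with $\sum_ig_i=0$ and $g_{n-1}=g_{n-2}$. We prescribe $\beta$ in each strip and determine $\alpha$ from $F=0$, starting with $\alpha=0$ on line $0$.

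Take $\beta=g$ in strip $1$ and $\beta=2g$ in strip $2$. Then $\alpha=-\bar g$ on lines $1$ and $2$, so $E=0$ in strip $2$. In each pair, solve \eqref{eq:I} for $\beta$ and put $\beta'=\beta$. Then $\alpha''=\alpha=-\bar g$, and $\sum_i\beta_i=0$ by \eqref{eq:sumbeta} and \eqref{eq:row}. Let $b$ be the sum of the sequences $\beta$ over strips $1,\dots,2n-2$. In the last two strips take $(g-b)/2$ and $-(g+b)/2$.

With these choices, $\alpha=0$ on line $2n$ and $\sum_j\beta_{ij}=0$. Every strip has $\sum_i\beta_{ij}=0$, so every line has $\sum_i\alpha_{ij}=0$. The differences $\alpha,\beta$ thus come from corner values that vanish on the boundary. Since $F=E=0$ everywhere, (a) follows.

For (b), take $\bv\in\bV_h$ and $g_i=v_2(i,1)$. Now \eqref{eq:I} and \eqref{eq:II} hold up to $O(\epsilon)$. Regard either one as a recursion in $i$. Its amplification factors are $1+O(1/n)$ in modulus, except for the last one, which is bounded. So their products are bounded.

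On lines $1$ and $2$ we have $\alpha=-\bar g+O(\epsilon)$. In a pair, subtracting the two versions of \eqref{eq:II} gives $\beta'-\beta=O(n\epsilon)$, and hence $\alpha''-\alpha=O(n\epsilon)$. Therefore
\[
\alpha=-\bar g+O(n^2\epsilon)\qquad\text{on lines }2,4,\dots,2n-2 .
\]
Summing $F_{ij}$ over $i$ gives $\sum_i\beta_{ij}=O(n\epsilon)$, and in particular $\sum_ig_i=O(n\epsilon)$. Since \eqref{eq:sumbeta} holds up to $O(n\epsilon)$, the expression \eqref{eq:row} is $O(n^3\epsilon)$ for every pair. A zero row yields $g_{n-1}-g_{n-2}=O(n^3\epsilon)$. The other rows then yield $|Wz(\bv)|\lesssim n^4\epsilon$.

By Lemma~\ref{lem:g}, $|g|\lesssim Z:=n|z(\bv)|+n^3\epsilon$. In strips $1,\dots,2n-2$ we have $\beta=O(nZ)$; this follows from $F=O(\epsilon)$ in strip $2$ and from \eqref{eq:I} in the pairs. The sum of the last two sequences $\beta$ is then $O(n^2Z)$, because $v_2$ vanishes on line $2n$. Their difference is $O(nZ)$, as one sees by subtracting the two relations $F=O(\epsilon)$.

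So all $\beta_{ij}$ are $O(n^2Z)$. The same holds for all $\alpha_{ij}$, because each odd line is adjacent to an even one. Summing the differences gives $\|\bv\|_{L^\infty}\lesssim n^3Z$, which is \eqref{eq:sup}.
\end{proof}

\subsection{Bilinear elements}
We split each triangle of the mesh just constructed into three quadrilaterals, as in section~\ref{sec:fem}.

\begin{proof}[Proof of Theorem~\ref{thm:universal} for $Q_1$]
The $Q_1$ space contains the $P_1$ space of the triangulation, which gives (a).

Let $\Phi(\xi,\eta)$ be the bilinear map of $[-1,1]^2$ onto a quadrilateral. A $Q_1$ field is an affine field plus $\bm c\,\xi\eta$ with $\bm c\in\R^2$, and
\[
\det(D\Phi)\Div(\bm c\,\xi\eta)=\eta\det(\bm c,\Phi_\eta)-\xi\det(\bm c,\Phi_\xi).
\]
The right-hand side vanishes at the origin, and its linear part vanishes only for $\bm c=0$. So a divergence-free field is affine on each quadrilateral.

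Across an edge with tangent $\bm t$ and normal $\bm n$, the gradient of such a field jumps by a multiple of $\bm t\bm n^T$. The three edges inside a triangle $T$ have different directions, so the three matrices $\bm t\bm n^T$ are linearly independent. The jumps sum to zero, and hence the field is affine on $T$.

Let $I\bv$ be the $P_1$ interpolant of $\bv\in\bV_h$. We have shown that $\Div\bv=0$ on $T$ implies $\bv=I\bv$ on $T$. By finite dimensionality on a reference triangle and the Piola transformation, $\|\nabla(\bv-I\bv)\|\lesssim\|\Div\bv\|$. Since $z(I\bv)=z(\bv)$, the bounds \eqref{eq:stab} for $I\bv$ imply those for $\bv$.
\end{proof}

\section{Lower bounds for algebraic solvers}\label{sec:lower}

Throughout this section, the element is any of the three in Theorem~\ref{thm:universal}. Let $Mx=b$ be a nonsingular $m\times m$ system with entries in $[-1,1]$, and let $K\ge\max\{1,\|M^{-1}\|_\infty\}$. We use the mesh $\mathcal T(W)$ with $W=(M,\,-b)$, and the load
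\[
\langle\bm f,\bv\rangle=z_{m+1}(\bv).
\]
The load vector has two nonzero entries and does not depend on $W$.

\begin{lemma}\label{lem:read}
Put $\Gamma=n^{10}K$. There is $c_0=c_0(\sigma)>0$ with the following property. Suppose that $\Gamma^2\kappa^{-1/2}\le c_0$. Let $\tilde\bu$ be a $\tau$-solution, where $\tau\le\frac12$ in regime {\rm(S)} and $\tau\le c_0/\Gamma$ in regime {\rm(O)}. Then $z_{m+1}(\tilde\bu)\ne0$, and the vector with entries $\tilde x_i=z_i(\tilde\bu)/z_{m+1}(\tilde\bu)$ satisfies
\[
|\tilde x-x|\lesssim K\Gamma^2\kappa^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:universal}, there is a divergence-free $\bv^0$ with $z(\bv^0)=(x,1)$ and $\|\nabla\bv^0\|\lesssim n^5K$. For $\bv\in\bV_h$, put $\bv'=\bv-z_{m+1}(\bv)\bv^0$. The last entry of $z(\bv')$ is zero, so \eqref{eq:stab} gives
\begin{equation}\label{eq:prime}
|z(\bv')|\lesssim n^5K\|\Div\bv\|,\qquad \|\nabla\bv'\|\lesssim\Gamma\|\Div\bv\| .
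\end{equation}

Testing \eqref{eq:fem} with $\bv^0$ shows that $\bu_h\ne0$. Testing with $\bu_h'$ and $p_h$ gives
\[
a(\bu_h,\bu_h')+\gamma\|\Div\bu_h\|^2+\tfrac1{\nu+\gamma}s(p_h,p_h)=0 .
\]
By \eqref{eq:prime} and the Poincar\'e inequality,
\[
\|\Div\bu_h\|\lesssim\Gamma\,\frac{\nu+\|\bm a\|_{L^\infty}}\gamma\,\|\nabla\bu_h\| .
\]
The fraction equals $\kappa^{-1}$ in regime (S) and is at most $2\kappa^{-1/2}$ in regime (O). The ratio $\|\bu_h\|_\ast/(\nu^{1/2}\|\nabla\bu_h\|)$ is thus $1+O(c_0)$ in the first case and $O(\Gamma)$ in the second. For small $c_0$, both cases give $\|\bu_h-\tilde\bu\|_\ast\le\frac34\nu^{1/2}\|\nabla\bu_h\|$. Consequently
\[
\|\nabla\tilde\bu\|\ge\tfrac14\|\nabla\bu_h\|>0,\qquad \|\Div\tilde\bu\|\lesssim\Gamma\kappa^{-1/2}\|\nabla\tilde\bu\| .
\]

Now \eqref{eq:prime} shows that $\|\nabla\tilde\bu'\|\le\frac12\|\nabla\tilde\bu\|$ if $c_0$ is small. Hence $\|\nabla\tilde\bu\|\lesssim n^5K|z_{m+1}(\tilde\bu)|$. Finally, $|\tilde x-x|=|z(\tilde\bu')|/|z_{m+1}(\tilde\bu)|$, and the first bound in \eqref{eq:prime} completes the proof.
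\end{proof}

\subsection{Arithmetic work}

\begin{theorem}\label{thm:work}
Let $Mx=b$ and $K$ be as above, and let $0<\delta<1$. A vector $\tilde x$ with $|\tilde x-x|\le\delta$ can be computed with $O(m^2)$ operations and one $\tau$-solution of \eqref{eq:fem} on a mesh $\mathcal T(W)$, where
\[
N\simeq m^2,\qquad \kappa\simeq m^{40}K^6\delta^{-2}.
\]
Here $\tau=\frac12$ in regime {\rm(S)}, and $\tau\simeq m^{-10}K^{-1}$ in regime {\rm(O)}.
\end{theorem}

\begin{proof}
Add trivial equations, if necessary, so that $m$ is even and at least $4$. By Theorem~\ref{thm:universal}(c), the mesh is built in $O(m^2)$ operations. Apply Lemma~\ref{lem:read}.
\end{proof}

Suppose that a solver costs $N^\theta$ operations, including its setup, up to powers of $\log(N\kappa/\tau)$. Then it solves dense systems in $m^{2\theta}$ operations, up to powers of $\log(mK/\delta)$. Nested dissection for $A_s$ has $\theta=3/2$, and it has $\theta=\omega/2$ when matrices are multiplied with an exponent $\omega>2$ \cite{LRT79}. These values correspond exactly to dense Gaussian elimination. Thus a robust solver with a better exponent than sparse factorization would also improve on dense elimination.

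\subsection{Communication in exact arithmetic}
We now give the lower half of the mesh to processor 1 and the upper half to processor 2. Both know $n$, $\nu$, $\gamma$, $\bm a$ and $\bm f$. They send messages in turn. At the end, each outputs the nodal values of a $\tau$-solution in its own half. Local work is free, and messages sent during the setup are counted. From now on,
\begin{equation}\label{eq:tau}
\tau=\tfrac12\ \text{ in regime (S)},\qquad \tau=h^{12}\ \text{ in regime (O)} .
\end{equation}
For large $n$ and $K\le n$, this is the accuracy required in Lemma~\ref{lem:read}.

Real messages need a restriction, since otherwise one number could encode the whole mesh. We call a set or function \emph{tame} if it is definable in the real exponential field. This includes every function computed by a bounded number of arithmetic operations, roots, logarithms, exponentials and comparisons. It also includes exact solutions of linear systems and eigenvalue problems. In a \emph{tame algorithm}, each message is one real number. Each message and output is a tame function of the processor's own vertices, of $\kappa$, and of the earlier messages. The algorithm may depend on $n$ in any way.

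Derivatives and limits of tame functions are tame. By Wilkie's theorem \cite{Wil96}, the following facts from \cite[Chapters 4 and 7]{vdD98} apply. A tame function on an open set is $C^2$ outside a relatively closed tame set of lower dimension. Every nonempty tame set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.

\begin{lemma}\label{lem:tame}
Let $\mathcal O$ be an open box, and let $\varphi$ be a tame function on $\mathcal O\times(0,\epsilon_0)$. After $\mathcal O$ and $\epsilon_0$ are made smaller, $\varphi$ is $C^2$. If $\varphi$ is bounded, we can also arrange that it extends continuously to $\mathcal O\times[0,\epsilon_0)$.
\end{lemma}

\begin{proof}
The exceptional set has dimension at most $\dim\mathcal O$. Its closure therefore meets $\mathcal O\times\{0\}$ in a set of lower dimension, and we shrink to a neighborhood of a point outside that set.

For the second claim, let $Y$ be the graph of $\varphi$. Since $\dim(\overline Y\setminus Y)\le\dim\mathcal O$, the set of limit values of $\varphi$ at $(W,0)$ is finite for all $W$ in a smaller box. This set is also nonempty and connected, because $\varphi$ is bounded and continuous. So it is a single point.
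\end{proof}

\begin{theorem}\label{thm:exact}
Let $n$ be sufficiently large, and consider regime {\rm(S)} or {\rm(O)} with the tolerance \eqref{eq:tau}. Suppose that a tame algorithm with $L$ messages returns a $\tau$-solution for all meshes $\mathcal T(W)$ and all $\kappa\ge1$. Then
\[
L\ge\tfrac1{16}m^2-2m-1\gtrsim h^{-2}.
\]
\end{theorem}

\begin{proof}
The idea is to track the number of directions in which each processor can change $x$ without changing the messages sent so far.

Put $d=m/2$, and let $W^1,W^2\in\R^{d\times(m+1)}$ be the two halves of $W$. Restrict $W$ to a small box $\mathcal O$ around $M=\frac12I$, $b=0$, on which we may take $K=4$. Write $\hat x(W)=(x,1)$ and $\epsilon=1/\kappa$. At the end, let processor 1 send $\tilde x$, with dummy replies in between. There are then $L'\le L+2m$ messages. By Lemma~\ref{lem:read}, $\tilde x\to x$ uniformly on $\mathcal O$ as $\epsilon\to0$.

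\emph{Step 1.} Regard the messages as functions of $(W,\epsilon)$. By Lemma~\ref{lem:tame}, we may assume that they are $C^2$. We may also assume that, for each $l$, the derivative of the first $l$ messages with respect to $W$ has constant rank. For fixed $\epsilon$, a level set of these $l$ messages is then a manifold.

Once the earlier messages are fixed, each message constrains only one half of $W$. The level set is therefore a product $\mathcal A^1\times\mathcal A^2$. Its tangent space splits as $T_l^1(W,\epsilon)\times T_l^2(W,\epsilon)$. The factor $T_l^1$ does not change when $W^2$ moves in $\mathcal A^2$, and symmetrically.

The orthogonal projections $\Pi_l^i$ onto $T_l^i$ are tame and bounded. So we may assume that they are $C^2$ and extend continuously to $\epsilon=0$. The limit spaces decrease with $l$, and each message lowers their total dimension by at most one. After shrinking $\mathcal O$ again, the integers
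\[
r_l^i=\dim\{U\hat x(W):U\in T_l^i(W,0)\},\qquad i=1,2,
\]
do not depend on $W$. They start at $r_0^i=d$ and decrease by at most one with each message.

\emph{Step 2.} Fix $W_0\in\mathcal O$ and $U\in T_l^2(W_0,0)$. For $\epsilon>0$, the bounded vector field $(0,\Pi_l^2(W,\epsilon)U)$ is tangent to the level sets. Its integral curve from $W_0$ exists on an interval independent of $\epsilon$. Along this curve, the first $l$ messages and the space $T_l^1(\cdot,\epsilon)$ are constant.

By the Arzel\`a--Ascoli theorem and the continuity of $\Pi_l^2$, a sequence of these curves converges, as $\epsilon\to0$, to a $C^1$ curve $W(t)$ with $W'(0)=(0,U)$. The space $T_l^1(W(t),0)$ is constant in $t$. If $l=L'$, then $x(W(t))$ is constant as well. Differentiating $W\hat x=0$ at $t=0$ gives
\begin{equation}\label{eq:dx}
M\dot x=-\begin{pmatrix}0\\U\hat x\end{pmatrix}.
\end{equation}
Hence $r_{L'}^2=0$. By symmetry, $r_{L'}^1=0$.

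\emph{Step 3.} Let $r=\lfloor d/2\rfloor$, and choose $l$ with $\min\{r_l^1,r_l^2\}=r$. By symmetry, we may assume that $r_l^1=r\le r_l^2$. Put
\[
T=T_l^1(W_0,0),\qquad Y=\{y\in\R^{m+1}:\dim(Ty)\le r\}.
\]
The set $Y$ contains all the curves $\hat x(W(t))$ from Step 2. Its linear span therefore contains their initial velocities. By \eqref{eq:dx}, these velocities fill a space of dimension $r_l^2\ge r$. So $Y$ contains linearly independent vectors $y_1,\dots,y_r$.

The map $U\mapsto(Uy_1,\dots,Uy_r)$ takes $\R^{d\times(m+1)}$ onto $\R^{dr}$, and it takes $T$ into a space of dimension at most $r^2$. Thus
\[
L'\ge l\ge\operatorname{codim}T\ge r(d-r)\ge\tfrac1{16}m^2-\tfrac14 ,
\]
which proves the theorem.
\end{proof}

Call an iterative method \emph{scalable} if its setup and each of its iterations pass $O(h^{-1})$ numbers between the two halves, up to powers of $\log h^{-1}$. Geometric multigrid with patch smoothers and local transfer operators is scalable. So are Schwarz methods with an overlap of a few cells and a sparse coarse problem of size $O(h^{-1})$. Krylov acceleration preserves this property for the first $O(h^{-1})$ steps.

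\begin{corollary}\label{cor:iter}
Suppose that a scalable tame method reaches the tolerance \eqref{eq:tau} within a number of iterations that is independent of $W$ and $\kappa$. Then this number is at least $h^{-1}$, up to powers of $\log h^{-1}$.
\end{corollary}

Both bounds are sharp for $A_s$. The processors can exchange their meshes with $O(h^{-2})$ numbers. Alternatively, conjugate gradients for the interface Schur complement terminate after $O(h^{-1})$ steps, each of which passes $O(h^{-1})$ numbers.

\subsection{Communication in finite precision}
Theorem~\ref{thm:exact} lets $\kappa\to\infty$, so it does not exclude iteration counts that grow like $\log\kappa$. We now fix $\kappa$ as a power of $h^{-1}$. Messages are binary strings. They may be arbitrary measurable functions of the sender's data, the earlier messages, and a shared random seed.

\begin{theorem}\label{thm:bits}
Let $n$ be sufficiently large and $\kappa=h^{-48}$. Consider regime {\rm(S)} or {\rm(O)} with the tolerance \eqref{eq:tau}. Suppose that an algorithm sends at most $r$ messages with at most $\Lambda$ bits in total, where $1\le r\le h^{-1/3}$. If it returns a $\tau$-solution with probability at least $3/4$ on each mesh $\mathcal T(W)$, then
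\[
r^3\Lambda\gtrsim\frac{h^{-2}}{\log h^{-1}} .
\]
\end{theorem}

We follow the pointer chasing scheme of Nisan and Wigderson \cite{NW93}, with orthogonal matrices in place of pointers. Let $\mathcal N$ be the standard Gaussian measure on $\R^d$. Write $\KL(\cdot)$ for the relative entropy with respect to $\mathcal N$, or with respect to Haar measure on the orthogonal group. We use the entropy inequality
\begin{equation}\label{eq:DV}
\E_Pf\le\KL(P\,\|\,Q)+\log\E_Qe^f .
\end{equation}

\begin{lemma}\label{lem:step}
Let $y\in\R^d$, an orthogonal matrix $R$, and $\eta\sim\mathcal N$ be independent. Put $y'=\rho Ry+\sqrt{1-\rho^2}\,\eta$, where $0<\rho<1$. Then for every integer $q\ge1$,
\[
\E\KL(y'\mid y)\le\KL(y)+\frac1q\KL(R)+q\log\frac1{1-\rho^2}.
\]
\end{lemma}

\begin{proof}
Let $H_\rho(u,\cdot)$ be the Mehler kernel, that is, the density of $\rho u+\sqrt{1-\rho^2}\,\eta$ with respect to $\mathcal N$. It is symmetric and satisfies $\int H_\rho(u,w)H_\rho(u',w)\,d\mathcal N(w)=H_{\rho^2}(u,u')$. For orthogonal $Q$ and $0<t<1$,
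\[
\int H_t(u,Qu)\,d\mathcal N(u)=\int\frac{\exp\big(-\frac{\|(I-tQ)u\|_{\ell^2}^2}{2(1-t^2)}\big)}{(2\pi(1-t^2))^{d/2}}\,du=\frac1{\det(I-tQ)} .
\]

Let $R'$ be an independent copy of $R$. The density of $y'$ given $y$ is $f(y,y')=\E_{R'}H_\rho(R'y,y')$, and we have to bound $\E\log f(y,y')$. For fixed $R$, apply \eqref{eq:DV}, taking as reference the law that $(y,y')$ would have if $y\sim\mathcal N$. This gives
\[
\E[\log f\mid R]\le\KL(y)+\log\E_{R'}\det(I-\rho^2R^TR')^{-1}.
\]
Next apply \eqref{eq:DV} in $R$ to $q$ times the last term. By Jensen's inequality and the invariance of Haar measure, the mean of that term is at most
\[
\frac1q\KL(R)+\frac1q\log\int\det(I-\rho^2Q)^{-q}\,dQ .
\]

By Molien's formula, the integral equals $\sum_ja_j\rho^{2j}$. Here $a_j$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $q$ vectors. These invariants are generated by the $q(q+1)/2$ inner products \cite{Weyl}. So the integral is at most $(1-\rho^4)^{-q(q+1)/2}$, and the lemma follows.
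\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $T\in\{r+2,r+3\}$ be even, and put $d=\lfloor m/T\rfloor$. Draw independent Haar orthogonal matrices $R_1,\dots,R_T$ of order $d$, and an independent $y_0\sim\mathcal N$. Both processors know $y_0$. Processor 1 knows the $R_t$ with even $t$, and processor 2 those with odd $t$. Let $Mx=b$ be the system
\[
x_t-R_tx_{t-1}=0\quad(1\le t\le T),\qquad x_0=y_0/\|y_0\|_{\ell^2}.
\]
We place each row in its owner's half and pad with trivial equations. Then $\|M^{-1}\|_\infty\le T\sqrt d\le n$. By Lemma~\ref{lem:read}, a successful run gives $|\tilde x-x|\lesssim n^{-1}$.

At the end, let processor 1 send the point $\bar x$ of a fixed $\frac1{10}$-net of the unit sphere that is nearest to $\tilde x_T$. This takes $O(d)$ bits, and $\bar x\cdot x_T\ge0.9$ in a successful run. Hence $\E\,\bar x\cdot x_T\ge0.4$ for every input. By averaging, we can fix the seed so that
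\begin{equation}\label{eq:corr}
\E\big[\|y_0\|_{\ell^2}\,\bar x\cdot x_T\big]\gtrsim\sqrt d .
\end{equation}
After inserting empty messages, we may assume that there are $T$ messages and that processor 1 sends the odd ones. Thus message $t$ is sent by the processor that does not own $R_t$. The whole transcript $\Theta$ has entropy $O(\Lambda+T+d)$.

For the analysis only, put $\rho^2=1-1/T$ and define
\[
y_t=\rho R_ty_{t-1}+\sqrt{1-\rho^2}\,\eta_t,
\]
with new independent vectors $\eta_t\sim\mathcal N$. Each $y_t$ has law $\mathcal N$. Let $\mathcal F_t$ consist of the first $t$ messages and $y_0,\dots,y_{t-1}$. Let $\delta_t=I(y_t;\mathcal F_t)$ be the mutual information, so that $\delta_0=0$.

Given the input, $y_T$ has mean $\rho^T\|y_0\|_{\ell^2}x_T$, and $\rho^T\ge\frac12$. Applying \eqref{eq:DV} to linear functions and using \eqref{eq:corr}, we obtain
\begin{equation}\label{eq:deltaT}
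\delta_T\ge\tfrac12(\E\,\bar x\cdot y_T)^2\gtrsim d .
\end{equation}

Once the values of the messages and of the $y_i$ are fixed, each message and each transition $y_{i-1}\to y_i$ involves the matrices of only one processor. The two sets of matrices are therefore conditionally independent given $\mathcal F_t$, and also given $(\mathcal F_t,y_t)$. The first statement shows that $y_t$ and $R_{t+1}$ are independent given $\mathcal F_t$. The second shows that message $t+1$ is independent of $y_{t+1}$ given $(\mathcal F_t,y_t)$. Hence $\delta_{t+1}=I(y_{t+1};\mathcal F_t,y_t)$. Lemma~\ref{lem:step}, applied conditionally on $\mathcal F_t$, now gives
\[
\delta_{t+1}\le\delta_t+\frac1qI(R_{t+1};\mathcal F_t)+q\log T .
\]

Let $Z_t$ consist of $y_0$, all $\eta_i$, and $R_1,\dots,R_t$. Then $R_{t+1}$ is independent of $Z_t$, and $\mathcal F_t$ is a function of $(\Theta,Z_t)$. So $I(R_{t+1};\mathcal F_t)\le I(R_{t+1};\Theta\mid Z_t)$. By the chain rule, these terms sum to at most the entropy of $\Theta$. Together with \eqref{eq:deltaT}, this gives
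\[
d\lesssim\frac{\Lambda+T+d}q+qT\log T .
\]
Take $q=\lfloor cd/(T\log T)\rfloor$ with a small constant $c$. Since $T\lesssim n^{1/3}$ and $d\simeq n/T$, we have $q\to\infty$ as $n\to\infty$. Therefore $\Lambda\gtrsim qd\simeq n^2/(T^3\log T)$.
\end{proof}

\begin{remark}
Consider a scalable method that uses words of polylogarithmic length. Suppose that its setup and each iteration use polylogarithmically many messages, as a multigrid V-cycle does. Then $\Lambda\le rh^{-1}$ up to logarithms. By Theorem~\ref{thm:bits}, the method needs $h^{-1/4}$ iterations, again up to logarithms. Its iteration count is therefore not bounded by any power of $\log(\kappa/h)$.
\end{remark}

\section{Conclusions}\label{sec:con}

We studied the velocity block that remains to be solved in AL-type preconditioners for grad-div stabilized elements. On a uniform dyadic grid of a rectangle, its symmetric part has a robust preconditioner of linear cost for every $Q_k$ element. For $P_1$, $Q_1$ and $Q_2$ elements, shape regularity and quasi-uniformity do not suffice for a robust scalable solver, even with constant coefficients and no convection. For $Q_2$, the obstruction occurs on arbitrarily small perturbations of the uniform grid. Such a solver must therefore use more structure of the mesh, limit $\gamma/\nu$, or change the penalty, for example by projecting the divergence as in \cite{Sch99,FMW19}.

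We did not optimize the powers of $h^{-1}$ required of $\kappa$, and the best iteration count for moderate $\kappa$ remains to be found. The constructions do not cover $P_k$ with $k\ge2$, $Q_k$ with $k\ge3$, or three dimensions. A convection-robust version of \eqref{eq:prec} is also open.

\begin{thebibliography}{99}

\bibitem{Abe80} H.~Abelson, \emph{Lower bounds on information transfer in distributed computations}, J. ACM, 27 (1980), pp.~384--392.

\bibitem{BO06} M.~Benzi and M.~A. Olshanskii, \emph{An augmented Lagrangian-based approach to the Oseen problem}, SIAM J. Sci. Comput., 28 (2006), pp.~2095--2113.

\bibitem{BOW11} M.~Benzi, M.~A. Olshanskii, and Z.~Wang, \emph{Modified augmented Lagrangian preconditioners for the incompressible Navier--Stokes equations}, Internat. J. Numer. Methods Fluids, 66 (2011), pp.~486--508.

\bibitem{Bha26} S.~S. Bhattacharjee, \emph{Parameter-robust subspace correction with multiple semidefinite penalties}, arXiv:2608.30265, 2026.

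\bibitem{BFS11} A.~Buffa, C.~de~Falco, and G.~Sangalli, \emph{IsoGeometric Analysis: Stable elements for the 2D Stokes equation}, Internat. J. Numer. Methods Fluids, 65 (2011), pp.~1407--1422.

\bibitem{DKS19} Y.~Dagan, G.~Kur, and O.~Shamir, \emph{Space lower bounds for linear prediction in the streaming model}, in Proc. COLT, 2019; arXiv:1902.03498.

\bibitem{vdD98} L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{FMSW21} P.~E. Farrell, L.~Mitchell, L.~R. Scott, and F.~Wechsung, \emph{A Reynolds-robust preconditioner for the Scott--Vogelius discretization of the stationary incompressible Navier--Stokes equations}, SMAI J. Comput. Math., 7 (2021), pp.~75--96.

\bibitem{FMW19} P.~E. Farrell, L.~Mitchell, and F.~Wechsung, \emph{An augmented Lagrangian preconditioner for the 3D stationary incompressible Navier--Stokes equations at high Reynolds number}, SIAM J. Sci. Comput., 41 (2019), pp.~A3073--A3096.

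\bibitem{FZ26} S.~Fu and X.~Zhong, \emph{A kernel-aware two-grid preconditioner for cell-centered nearly incompressible elasticity}, arXiv:2609.38871, 2026.

\bibitem{GR86} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

\bibitem{GO95} M.~Griebel and P.~Oswald, \emph{Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems}, Adv. Comput. Math., 4 (1995), pp.~171--206.

\bibitem{HO24} Y.~He and M.~Olshanskii, \emph{A preconditioner for the grad-div stabilized equal-order finite elements discretizations of the Oseen problem}, arXiv:2407.07498, 2024.

\bibitem{HR13} T.~Heister and G.~Rapin, \emph{Efficient augmented Lagrangian-type preconditioning for the Oseen problem using grad-div stabilization}, Internat. J. Numer. Methods Fluids, 71 (2013), pp.~118--134.

\bibitem{HX07} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in H(curl) and H(div) spaces}, SIAM J. Numer. Anal., 45 (2007), pp.~2483--2509.

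\bibitem{KZ17} R.~Kyng and P.~Zhang, \emph{Hardness results for structured linear systems}, in Proc. FOCS, 2017.

\bibitem{LS07} M.-J. Lai and L.~L. Schumaker, \emph{Spline Functions on Triangulations}, Cambridge University Press, 2007.

\bibitem{LWXZ07} Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov, \emph{Robust subspace correction methods for nearly singular systems}, Math. Models Methods Appl. Sci., 17 (2007), pp.~1937--1963.

\bibitem{LRT79} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan, \emph{Generalized nested dissection}, SIAM J. Numer. Anal., 16 (1979), pp.~346--358.

\bibitem{LT93} Z.-Q. Luo and J.~N. Tsitsiklis, \emph{On the communication complexity of distributed algebraic computation}, J. ACM, 40 (1993), pp.~1019--1047.

\bibitem{NW93} N.~Nisan and A.~Wigderson, \emph{Rounds in communication complexity revisited}, SIAM J. Comput., 22 (1993), pp.~211--219.

\bibitem{Osw94} P.~Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.

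\bibitem{Potu26} P.~Potu, \emph{A symmetric counterexample to Strang's conjecture for bivariate $C^1$ cubic splines on triangulations}, arXiv:2610.08470, 2026.

\bibitem{Sch99} J.~Sch\"oberl, \emph{Multigrid methods for a parameter dependent problem in primal variables}, Numer. Math., 84 (1999), pp.~97--119.

\bibitem{SV85} L.~R. Scott and M.~Vogelius, \emph{Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials}, RAIRO Mod\'el. Math. Anal. Num\'er., 19 (1985), pp.~111--143.

\bibitem{VWW20} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, \emph{The communication complexity of optimization}, in Proc. SODA, 2020; arXiv:1906.05832.

\bibitem{Weyl} H.~Weyl, \emph{The Classical Groups}, Princeton University Press, 1939.

\bibitem{Wil96} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc., 9 (1996), pp.~1051--1094.

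\end{thebibliography}

\end{document}
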